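\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Lb}{\underline{L}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\tx}{t^{\times}}
\newcommand{\Der}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Memorize or Compute: What Passing a Disclosed Benchmark\\ Certifies in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

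\begin{document}
\maketitle

\begin{abstract}
A program written with the test input in view can pass the test and be wrong almost everywhere else. We ask whether its \emph{speed} can be equally illusory. We study polynomial tasks in exact arithmetic of characteristic zero. The test input is drawn from a density and fully disclosed. The program may branch arbitrarily and may carry $\ell$ numerical literals tuned to that input.

We prove that, almost surely, a program passing a degree-$d$ task with $t$ operations yields circuits for the \emph{general} task, with coefficients accurate to any prescribed precision, of size $O(d^2(t+s)+d\ell^2)$. Here $s$ is the cost of honestly computing some set of at most $\ell$ output entries. A version for finite-precision inputs and programs of bounded degree charges about one output and one input for each word of source code or branch history.

For every bilinear task we determine, within a factor of two, the fewest multiplications with which a continuous test can be passed. For $N$ products of $n\times n$ matrices this number is at least $\frac12n^{\omega-2}(Nn^2-\ell)$, which is tight up to $n^{o(1)}$ when $\ell\le(N-\Omega(1))n^2$. For the Fourier transform of size $m$, fewer than $\sqrt m$ literals save at most a constant factor. These results concern achievable cost. They do not make the submitted program correct, and they do not cover modular arithmetic or tolerance gates.
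\end{abstract}

\section{Introduction}\label{sec:intro}

The usual argument for trusting a benchmark is statistical: the submission carries little information about the test set, relative to the number of test instances. Automated kernel search is far outside that regime. In the suites of \citet{gallego2026}, a language model is scored on three configurations per task and receives thousands of bits of feedback. The promoted kernels often recognize what is being measured, and $16$ of $53$ wins fail to transfer. Gallego shows that the standard leakage bound is vacuous at this scale, and recommends probes that the model can neither see nor guess.

A benchmark win makes two claims. The first is that \emph{this program} solves the task. The second is that \emph{the task can be solved this fast}. The first claim does not survive disclosure. If $f$ is the task and $x^\star$ the test input, a program that adds $x_1-x_1^\star$ to every entry of $f(x)$ passes, and it fails almost everywhere. But this trick gains no speed. A discovery loop is run for the sake of the second claim, and a failed held-out test does not decide it. Some false speedups clearly exist, since a program can store answers. The question is whether a clever use of a few stored numbers can fake much more than that.

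Our main result is that, in exact arithmetic, \textbf{a stored number is worth one entry of the answer}, up to explicit overheads and passage to a limit. The number may be a cached intermediate, a tuned coefficient, or the solution of an arbitrarily hard equation. Whatever its role, its value on a new input can be replaced by an honest computation of one output entry. The guarantee therefore improves with the size of the answer key, and it is informative with a single disclosed test.

The paper has four contributions.
\textbf{(i)~A repair theorem for every polynomial task} (Theorem~\ref{thm:repair}). It turns a program that passes exactly into approximating circuits for all inputs, counting all arithmetic operations. It holds for continuous inputs with no restriction on the program's degree, and for finite-precision inputs under a degree bound.
\textbf{(ii)~A characterization of optimal gaming for bilinear tasks} (Theorem~\ref{thm:bilinear}). On continuous inputs, and within a factor of two in multiplications, the best strategy stores linear functions of the answer and computes the rest.
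\textbf{(iii)~Exchange rates for standard kernels} (Theorems~\ref{thm:rate} and~\ref{thm:fft}), again sharpest on continuous inputs. For matrix multiplication the tradeoff is linear in the fraction of the answer key stored, up to $n^{o(1)}$. For the Fourier transform we obtain an exact circuit below a square-root threshold.
\textbf{(iv)~Design guidance} for benchmarks whose inputs cannot be kept secret (Section~\ref{sec:guidance}).

\section{Setting: one disclosed input, two budgets}\label{sec:setup}

\paragraph{Tasks.} A task is a polynomial map $f:\C^M\to\C^m$ of degree at most $d\ge1$. The benchmark is one random input $x^\star$, published together with $f(x^\star)$. A pool of $N$ instances of a task $g$ is the case $f=g^{\oplus N}$, so the program may share work and state across instances. Sizes and other discrete settings are fixed as part of $f$.

\paragraph{Programs.} We describe a run by the arithmetic it executes. A \emph{trace} $\kappa(x,\theta)$ is a straight-line program with operations $+,-,\times,\div$, complex constants, inputs $x\in\C^M$, \emph{literals} $\theta\in\C^\ell$, and $m$ outputs. Its cost $t$ is its number of operations plus $M+m$. We write $\tx$ for its number of multiplications and divisions, omitting those by a constant. Multiplication of a computed value by a literal is counted.

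A family $\cK$ of traces is fixed before $x^\star$ is drawn. A trace $\kappa\in\cK$ \emph{passes} if there is some $\theta$ such that $\kappa$ runs on $(x^\star,\theta)$ without dividing by zero and
\[
\kappa(x^\star,\theta)=f(x^\star).
\]
The proposer chooses both $\kappa$ and $\theta$ after seeing $x^\star$, with unlimited computation. This covers any search loop and any feedback.

\begin{assumption}[Two regimes]\label{ass:regime}
One of the following holds, and defines an integer $k$.
\begin{itemize}
\item \emph{Continuous.} The input $x^\star$ has a density on $\R^M$, and $\cK$ is countable. Put $k=0$ and $\beta=0$.
\item \emph{Finite precision.} The input $x^\star$ is uniform on $S^M$ for a finite set $S\subset\C$, and $|\cK|\le2^b$. For every $\kappa\in\cK$, each rational function $\kappa_i-f_i$ has, in lowest terms, a numerator of degree at most $D$ in $(x,\theta)$, where $1\le D<|S|$. Given $\beta\in(0,1)$, put
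\[
k=\left\lfloor\frac{b+\ell\log_2D+\log_2(1/\beta)}{\log_2(|S|/D)}\right\rfloor .
\]
\end{itemize}
\end{assumption}

Comparisons, rounding, and discrete computations such as hashing only select which trace is executed. So one countable family contains the runs of all finite programs with rational constants and $\ell$ literals, and in the continuous regime discrete fingerprinting is free. In the finite-precision regime, programs with at most $b_1$ bits of source and at most $b_2$ data-dependent binary decisions per run are covered by $b=b_1+b_2+1$. For $\ell=0$ and small $D$, the number $k$ is about $b$ measured in input words.

\paragraph{Honest cost.} Let $L(g)$ be the least number of operations in a division-free circuit over $\C$ that computes $g$ on all inputs. The \emph{border complexity} $\Lb(f)$ is the least $s$ such that $f$ is a coefficientwise limit of maps $g$ of degree at most $d$ with $L(g)\le s$. Thus $\Lb(f)$ operations suffice for any prescribed accuracy on any bounded set.

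For $I\subseteq[m]$, let $f_I$ consist of the outputs indexed by $I$. For $J\subseteq[M]$, let
\[
\Delta_Jf=f-f|_{x_J=0},
\]
the sum of the terms of $f$ that involve an input from $J$.

\section{Results}\label{sec:results}

All statements in this section are made under Assumption~\ref{ass:regime}. They hold on one event of probability at least $1-\beta$, simultaneously for all passing traces. Proofs are in Appendix~\ref{app:theory}.

\subsection{Every polynomial task}

\begin{theorem}[Repair]\label{thm:repair}
If a trace of cost $t$ passes, there are sets $I\subseteq[m]$ and $J\subseteq[M]$ with $|I|\le\ell+k$ and $|J|\le k$ such that
\[
\Lb(f)\;\le\;c_0\Bigl(d^2\bigl(t+L(f_I)+L(\Delta_Jf)\bigr)+d\,(\ell+k)^2\Bigr),
\]
where $c_0$ is an absolute constant. In the continuous regime, $J=\emptyset$ and $|I|\le\ell$.
\end{theorem}

The two terms that depend on the task correspond to the two obvious cheats. A program can hard-code a few outputs, and it can specialize to the values of a few inputs. Neither term can be omitted (Appendix~\ref{app:repair}). The theorem bounds what every other cheat can save by the same two quantities.

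The proof starts from the algebraic set on which the trace is correct. With high probability the test lies on a component of codimension $r\le\ell+k$. We choose $r$ output coordinates and use their errors as equations for $r$ adjustable coordinates, which are literals or inputs. Solving these equations by power series steers the trace to the right answer on a new input. The difficulty is that the equations may vanish to exponentially high order, and that $r$ of them need not isolate the component. We handle both problems by perturbing the equations one at a time, at separated scales.

\begin{corollary}[Beating direct evaluation]\label{cor:direct}
Suppose that $f$ has $W$ terms in total, that each output has at most $W/\mu$ terms, and that each input occurs in at most $W/\mu$ terms. If, for some $\eta>0$, a trace passes with
\[
t\le W^{1-\eta}\quad\text{and}\quad \ell+k\le W^{-\eta}\min\{\mu,\sqrt W\},
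\]
then $\Lb(f)=O(d^3W^{1-\eta})$.
\end{corollary}

The hypothesis on $f$ holds, for example, for a fixed tensor contraction with any number of operands, with $\mu$ of the order of the size of its smallest tensor.

\begin{corollary}[Literals are divided among instances]\label{cor:pool}
Let $k=0$ and $f=g^{\oplus N}$. If a trace of total cost $t$ passes, there is a set $I$ of at most $\ell/N$ outputs of $g$ with
\[
\Lb(g)\le c_0\bigl(d^2(t+L(g_I))+d\ell^2\bigr).
\]
\end{corollary}

For a task with one output, this locates the threshold exactly. With $N$ literals a table passes. With $N-1$ literals the set $I$ is empty. Thus polynomial-time programs that pass $N$ disclosed permanents with fewer than $N$ literals would give polynomial-size border circuits for the permanent, however they share work across the instances.

\subsection{Bilinear tasks: the optimal way to game}

The \emph{rank} $R(T)$ of a bilinear map $T$ is the least $R$ for which $T(a,b)=\sum_{i\le R}\alpha_i(a)\beta_i(b)w_i$, with linear forms $\alpha_i,\beta_i$ and vectors $w_i$. For a subspace $Z$ of the output space, let $T/Z$ be $T$ followed by the quotient map. Put
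\[
R_r(T)=\min_{\dim Z\le r}R(T/Z).
\]
Let $\sigma(T)$ be the largest rank of a linear map obtained by fixing one operand of $T$ to a standard basis vector.

\begin{theorem}[Characterization]\label{thm:bilinear}
Let the task be a bilinear map $T$. Every passing trace satisfies
\[
2\tx\ge R_{\ell+k}(T)-2k\,\sigma(T).
\]
Conversely, one fixed trace with $\ell$ literals and $\tx\le R_\ell(T)$ passes on every input. Hence, when $k=0$ and $\cK$ contains that trace, the least $\tx$ of a passing trace lies between $\frac12R_\ell(T)$ and $R_\ell(T)$.
\end{theorem}

Call $T$ \emph{isotropic} if there is a finite unitary group, acting irreducibly on the output space, each of whose elements $g$ satisfies $gT(a,b)=T(g'a,g''b)$ for some linear maps $g',g''$. Matrix multiplication is isotropic under signed permutations of the rows and columns of the product. So is every contraction of two tensors, under signed permutations of each output index.

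The \emph{asymptotic rank} is $\Rt(T)=\lim_pR(T^{\otimes p})^{1/p}$. For $n\times n$ matrix multiplication it equals $n^\omega$, and the rank is $n^{\omega+o(1)}$, where $\omega$ is the exponent over $\C$ \citep[Chapter~15]{bcs1997}.

\begin{theorem}[Linear exchange rate]\label{thm:rate}
Let $T\ne0$ be isotropic with $m_0$ outputs. Every trace that passes $N$ instances of $T$ satisfies
\[
2\tx\ \ge\ \Rt(T)\Bigl(N-\frac{\ell+k}{m_0}\Bigr)-2k\,\sigma(T).
\]
In particular, for $n\times n$ matrix multiplication and $k=0$,
\[
\tx\ \ge\ \tfrac12\,n^{\omega-2}\,(Nn^2-\ell).
\]
\end{theorem}

A program can store $\lfloor\ell/n^2\rfloor$ of the products and compute the others with $\lceil N-\ell/n^2\rceil\,n^{\omega+o(1)}$ multiplications. So the last bound is tight up to $n^{o(1)}$ whenever $\ell\le(N-\delta)n^2$ for a fixed $\delta>0$. Even with one disclosed product, and with $0.99n^2$ literals chosen freely, no program beats the true exponent.

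\subsection{The Fourier transform}

For a Fourier transform, a few outputs can cost nearly as much as all of them, so Theorem~\ref{thm:repair} says little. Symmetry removes the need to compute any output honestly.

\begin{theorem}[Exact repair of a Fourier kernel]\label{thm:fft}
Let $f$ be the discrete Fourier transform of an abelian group of order $m$, and let $k=0$. If a trace of cost $t$ with $\ell<\sqrt m$ literals passes, then $L(f)=O(t)$, with an absolute implied constant.
\end{theorem}

\section{Related work}\label{sec:related}

\emph{Benchmark reuse} is usually controlled by limiting what the proposer learns \citep{dwork2015,blum2015}. Recent work treats richer feedback \citep{allouah2026} and self-improvement loops \citep{sun2026}, while \citet{gallego2026} and \citet{zhang2026} document kernels that exploit their tests. We allow full disclosure and draw a different conclusion, about cost.

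\emph{Occam bounds and correct test sequences} \citep{blumer1987,heintz1980} also allow a public test set. They certify the program itself, and they need a number of instances that grows with its description. Our bounds apply to one instance, where the program cannot be certified.

\emph{Worst-case to average-case reductions} convert programs that are sometimes right into programs that are always right \citep{blr1993,asadi2022}. For matrix multiplication with success probability $\alpha$, recent black-box reductions make $O(1/\alpha)$ calls \citep{couteau2026,linalg2026}. They apply to arbitrary code. However, passing one disclosed test only forces a success probability of about $2^{-b}$, or none at all when literals are allowed. Our reduction inspects the arithmetic, and its overhead is polynomial in $b$. The closest result of this kind that we know is due to \citet{cohen2022}. It implies that two \emph{bilinear} maps over $\mathbb F_q$, $q>2$, that agree with probability $\alpha$ differ by slice rank $O(\log_q(1/\alpha))$. We follow their use of B\'ezout counting and tangent spaces. Our programs need not be bilinear, and our tasks may have any degree.

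\emph{Algebraic complexity} supplies the main tools. Truncating a circuit to low degree is due to \citet{strassen1973}. Perturbing a degenerate equation before applying Newton iteration is due to \citet{burgisser2004}, who used it to bound the border complexity of factors. Lemma~\ref{lem:repair} extends that idea from one equation to a system in which each equation used must be paid for. \citet{kumar2017} express algebraically dependent polynomials through truncated series in a transcendence basis. \citet{chen2026} recovers matrix multiplication algorithms from deterministic verifiers by perturbing and differentiating an accepting path. Our programs verify nothing. Lemma~\ref{lem:cover} is a version for subspaces of repairing holes with symmetric copies \citep{duan2023}, combined with the direct-sum argument of \citet{schonhage1981}.

\section{Conclusion and design guidance}\label{sec:guidance}

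Disclosure removes the guarantee that a winner works, but in exact arithmetic it leaves a guarantee about the cost of the task. Within that model, the theorems suggest four rules.

\medskip\noindent\textbf{1.~Size the answer key.}\enspace Compare the program's storage with the number of checked output entries. In Theorem~\ref{thm:rate}, one large instance can suffice.

\medskip\noindent\textbf{2.~Look for expensive single outputs.}\enspace If a few entries cost as much as the whole task, a few literals may replace the work. The task $(x,v)\mapsto g(x)v$, with $g$ a hard scalar function, has a long output and is gamed by one literal. The term $L(f_I)$ accounts for this.

\medskip\noindent\textbf{3.~Budget branches together with source.}\enspace At finite precision, a data-dependent decision and a bit of code enter the bound in the same way. Branches on a fixed configuration add nothing beyond their source text.

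\medskip\noindent\textbf{4.~Keep the held-out gate for deployment.}\enspace The general circuit is derived from the winner and differs from it. A decision to ship the winner itself still needs the probes that \citet{gallego2026} recommends.

\begin{thebibliography}{99}\small

\bibitem[Allouah and Duchi(2026)]{allouah2026}
Y.~Allouah and J.~Duchi. How reusable are benchmarks with richer feedback? arXiv:2609.32109, 2026.

\bibitem[arXiv:2612.21504(2026)]{linalg2026}
Worst-case to average-case reductions for linear algebra: optimal, simple, and general. arXiv:2612.21504, 2026.

\bibitem[Asadi et~al.(2022)]{asadi2022}
V.~R. Asadi, A.~Golovnev, T.~Gur, and I.~Shinkar. Worst-case to average-case reductions via additive combinatorics. In \emph{STOC}, 2022.

\bibitem[Blum and Hardt(2015)]{blum2015}
A.~Blum and M.~Hardt. The Ladder: a reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.

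\bibitem[Blum et~al.(1993)]{blr1993}
M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 47, 1993.

\bibitem[Blumer et~al.(1987)]{blumer1987}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. \emph{Inf. Process. Lett.}, 24, 1987.

\bibitem[B\"urgisser(2004)]{burgisser2004}
P.~B\"urgisser. The complexity of factors of multivariate polynomials. \emph{Found. Comput. Math.}, 4, 2004.

\bibitem[B\"urgisser et~al.(1997)]{bcs1997}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Chen(2026)]{chen2026}
X.~Chen. Deterministic verification and computation of real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.

\bibitem[Cohen and Moshkovitz(2022)]{cohen2022}
A.~Cohen and G.~Moshkovitz. Structure vs.\ randomness for bilinear maps. \emph{Discrete Analysis}, 2022.

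\bibitem[Couteau et~al.(2026)]{couteau2026}
G.~Couteau, N.~Melissaris, and T.~R. Sajith. Hardness self-amplification in linear algebra and fine-grained cryptography. arXiv:2611.04680, 2026.

\bibitem[Duan et~al.(2023)]{duan2023}
R.~Duan, H.~Wu, and R.~Zhou. Faster matrix multiplication via asymmetric hashing. In \emph{FOCS}, 2023.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. The reusable holdout: preserving validity in adaptive data analysis. \emph{Science}, 349, 2015.

\bibitem[Gallego(2026)]{gallego2026}
V.~Gallego. Gaming without an attacker: benchmark fingerprinting in LLM-driven search under selection pressure. arXiv:2608.08722, 2026.

\bibitem[Heintz(1983)]{heintz1983}
J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theor. Comput. Sci.}, 24, 1983.

\bibitem[Heintz and Schnorr(1980)]{heintz1980}
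J.~Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In \emph{STOC}, 1980.

\bibitem[Kumar and Saraf(2017)]{kumar2017}
M.~Kumar and S.~Saraf. Arithmetic circuits with locally low algebraic rank. \emph{Theory of Computing}, 13, 2017.

\bibitem[Sch\"onhage(1981)]{schonhage1981}
A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10, 1981.

\bibitem[Strassen(1973)]{strassen1973}
V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 264, 1973.

\bibitem[Sun et~al.(2026)]{sun2026}
X.~Sun, Y.~Zeng, Z.~She, and X.~Wang. Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks. arXiv:2609.33180, 2026.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.~Zhang, P.~Yu, J.~Wang, M.~Fan, J.~Reed, A.~Mirhoseini, and W.~Su. KernelBench-Verified: do LLM-generated kernels actually beat PyTorch? arXiv:2607.16241, 2026.

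\end{thebibliography}

\appendix

\section{Limitations and further work}\label{app:limitations}

The model counts exact operations in characteristic zero. It idealizes both suites of \citet{gallego2026}, since one uses floating-point tolerances and the other uses modular and bitwise arithmetic. Characteristic zero is used in an essential way in Lemma~\ref{lem:perturb}. Extending the theorems to either kind of gate is the main question left open.

The bounds lose constant factors, so they do not certify a measured speedup of, say, $1.3\times$. The factor $d^2$ makes Theorem~\ref{thm:repair} uninformative for tasks of huge degree, such as iterated hashes. The repaired circuit handles all inputs of the measured size, and we claim nothing about other sizes. We prove that it exists, and we do not bound the time needed to find it or the size of its constants.

Theorem~\ref{thm:repair} and its corollaries bound border complexity. We do not know whether the limit, or the term $(\ell+k)^2$, can be removed. Theorems~\ref{thm:bilinear}--\ref{thm:fft} involve no approximating circuits.

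\section{Repairing a passing program: a self-contained account}\label{app:theory}

We use standard dimension theory and the following classical facts.
\begin{enumerate}
\item[(F1)] If a polynomial of degree at most $D$ does not vanish identically on an irreducible affine variety $V$, then the components of its zero set in $V$ have dimension $\dim V-1$ and total degree at most $D\deg V$. The closure of a linear image of $V$ has degree at most $\deg V$ \citep{heintz1983}.
\item[(F2)] If $K$ is algebraically closed of characteristic zero, so is the field $K\langle\!\langle\eps\rangle\!\rangle=\bigcup_{q\ge1}K((\eps^{1/q}))$ of Puiseux series.
\item[(F3)] In characteristic zero, $r$ algebraically independent rational functions of $r$ variables have a nonzero Jacobian determinant. At a general point of an irreducible variety, the differential of a morphism has rank equal to the dimension of the image.
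\item[(F4)] Polynomial images of constructible subsets of $\C^n$ are constructible, and the Zariski and Euclidean closures of a constructible set coincide.
\end{enumerate}

\subsection{Agreement components}

\begin{definition}[Agreement component]\label{def:component}
For a trace $\kappa$, let $\Omega\subseteq\C^{M+\ell}$ be the Zariski-open set on which it runs, and put $E(x,\theta)=\kappa(x,\theta)-f(x)$. An \emph{agreement component} is an irreducible component $G$ of $\{y\in\Omega:E(y)=0\}$. With $\pi(x,\theta)=x$, write
\[
r(G)=M+\ell-\dim G,\qquad c(G)=M-\dim\overline{\pi(G)}.
\]
Since $\dim G\ge\dim\overline{\pi(G)}$, we have $r(G)\le\ell+c(G)$.
\end{definition}

The next lemma is the only probabilistic step.

\begin{lemma}[Passing forces a large component]\label{lem:large}
Under Assumption~\ref{ass:regime}, with probability at least $1-\beta$, every passing trace has an agreement component with $c(G)\le k$.
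\end{lemma}

\begin{proof}
If a trace passes, then $x^\star\in\pi(G)$ for one of its agreement components. It suffices to bound the probability that this happens for some trace and some $G$ with $c(G)>k$.

In the continuous regime there are countably many such $G$. Each $\pi(G)$ lies in a proper subvariety of $\C^M$, whose real points have measure zero.

For finite precision, let $V$ be irreducible and intersect it with finitely many hypersurfaces of degree at most $D'$, where $D'\ge1$. The components $V'$ of the intersection satisfy
\begin{equation}\label{eq:bezout}
\sum_{V'}\deg V'\cdot(D')^{\dim V'}\le\deg V\cdot(D')^{\dim V}.
\end{equation}
Indeed, by (F1) the left side does not increase when the hypersurfaces are imposed one at a time. Applying \eqref{eq:bezout} to the polynomials $\prod_{s\in S}(x_i-s)$ gives
\[
|V\cap S^M|\le\deg V\cdot|S|^{\dim V}\qquad\text{for irreducible }V\subseteq\C^M.
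\]

Now fix a trace. The reduced denominator of a rational function does not vanish where the function is regular. Hence the closures $\overline G$ of the agreement components are components of the common zero set of the reduced numerators of the $E_i$. By \eqref{eq:bezout}, $\sum_G\deg\overline G\cdot D^{-r(G)}\le1$. Using (F1) for the projection, and $r(G)\le\ell+c(G)$, we get
\[
\sum_{G:\,c(G)>k}\Pr[x^\star\in\pi(G)]
\le\sum_{G:\,c(G)>k}\deg\overline G\cdot|S|^{-c(G)}
\le D^\ell\Bigl(\frac D{|S|}\Bigr)^{k+1}.
\]
By the choice of $k$, the sum over at most $2^b$ traces is at most $\beta$.
\end{proof}

\medskip\noindent\textbf{Worked example (three tests).}\enspace Take $64$-bit integer inputs, degree $D=256$, no separate literals, $b=2^{17}$ (about $16$\,KiB of source and branch history), and $\beta=2^{-32}$. Then $k=\lfloor131104/56\rfloor=2341$. An Occam bound for three instances is vacuous. If each instance has $2^{20}$ outputs, the set $I$ of Theorem~\ref{thm:repair} contains less than $0.1\%$ of the answer key.

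\subsection{Perturbing a degenerate system}

Let $K$ be algebraically closed of characteristic zero. Define a tower of fields by
\[
K_r=K,\qquad K_{j-1}=K_j\langle\!\langle\eps_j\rangle\!\rangle\quad(j=r,\dots,1).
\]
A series in $\eps_j$ with no negative powers has a limit in $K_j$, namely its constant coefficient. Let $\cO\subseteq K_0$ consist of the elements for which the limits in $\eps_1$, then $\eps_2$, and so on up to $\eps_r$, all exist. Then $\cO$ is a ring containing $K$, and the iterated limit $\lim:\cO\to K$ is a homomorphism of $K$-algebras.

An element of $\cO$ with nonzero limit is invertible in $\cO$. Consequently, if a straight-line program over $K$ runs at $\lim\hat z$, then it runs at $\hat z$, all its values lie in $\cO$, and their limits are its values at $\lim\hat z$.

\begin{lemma}[Perturbation by coordinates]\label{lem:perturb}
Let $E_1,\dots,E_m$ be regular functions on a Zariski-open set $U\subseteq K^r$, and let $z^*\in U$ be an isolated common zero. There are indices $i_1,\dots,i_r$ and a point $\hat z\in\cO^r$ such that
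\[
\lim\hat z=z^*,\qquad E_{i_j}(\hat z)=\eps_j\quad(1\le j\le r),
\]
and the Jacobian matrix of $(E_{i_1},\dots,E_{i_r})$ is invertible at $\hat z$.
\end{lemma}

\begin{proof}
\emph{Choosing the indices.} We construct irreducible closed subsets
\[
U=V_0\supset V_1\supset\dots\supset V_r=\{z^*\},\qquad \dim V_j=r-j.
\]
Suppose that $V_{j-1}\ni z^*$ has been chosen, with $j\le r$. It has positive dimension and $z^*$ is an isolated zero, so some $E_{i_j}$ does not vanish identically on it. The set $H_j=V_{j-1}\cap\{E_{i_j}=0\}$ contains $z^*$, and all its components have dimension $r-j$. Let $V_j$ be a component through $z^*$.

\emph{Choosing the point.} By descending induction on $j$, we find $z^{(j)}\in V_j(K_j)$ with iterated limit $z^*$ and with $E_{i_h}(z^{(j)})=\eps_h$ for all $h>j$. Start from $z^{(r)}=z^*$. Given $z^{(j)}$ with $j\ge1$, work over the algebraically closed field $K_j$ and consider
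\[
Y=\{z\in V_{j-1}(K_j):E_{i_h}(z)=\eps_h\text{ for all }h>j\}.
\]
This set contains $z^{(j)}$. It is cut out by $r-j$ equations in an irreducible variety of dimension $r-j+1$. So it contains an irreducible curve through $z^{(j)}$.

The set $Y\cap\{E_{i_j}=0\}$ is finite. Indeed, it is the fiber of the $K$-morphism $(E_{i_h})_{h>j}:H_j\to\mathbb A^{r-j}$ over the point $(\eps_h)_{h>j}$. The coordinates of that point are algebraically independent over $K$, and $\dim H_j=r-j$, so this generic fiber is finite. Hence $E_{i_j}$ does not vanish identically on the curve, although it vanishes at $z^{(j)}$.

Parametrize a branch of the curve by $z(s)\in K_j[[s]]^r$, with $z(0)=z^{(j)}$. Then $E_{i_j}(z(s))=s^qv(s)$ for some $q\ge1$ and some unit $v$. Since $K_j$ is algebraically closed of characteristic zero, $v$ has a $q$th root in $K_j[[s]]$. After a change of parameter we may therefore assume $v=1$. Set $z^{(j-1)}=z(\eps_j^{1/q})$. This completes the induction, and we put $\hat z=z^{(0)}$.

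\emph{The Jacobian.} The values $\eps_1,\dots,\eps_r$ are algebraically independent over $K$. So the functions $E_{i_j}$ are algebraically independent, and by (F3) their Jacobian determinant is a nonzero element of $K(z)$. Moreover $K(\hat z)$ contains every $\eps_j$, so the $r$ coordinates of $\hat z$ are algebraically independent over $K$. The determinant therefore does not vanish at $\hat z$.
\end{proof}

\begin{lemma}[From formal limits to border complexity]\label{lem:border}
Let $K\supseteq\C$. Suppose that a division-free circuit of size $s$, with constants in $K_0$, computes $f+\varrho$. Suppose also that $\varrho$ has degree at most $d$ and that its coefficients lie in $\cO$ and have limit zero. Then $\Lb(f)\le s$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of complex polynomial maps $g$ of degree at most $d$ with $L(g)\le s$. By (F4), it suffices to show that every complex polynomial $P$ in the coefficients that vanishes on $\mathcal C$ also vanishes at $f$.

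The constants of the circuit generate a finitely generated $\C$-subalgebra $A$ of $K_0$, which is a domain. Every $\C$-algebra homomorphism $A\to\C$ sends $f+\varrho$ into $\mathcal C$, so it sends $P(f+\varrho)\in A$ to zero. By the Nullstellensatz, $P(f+\varrho)=0$. Applying $\lim$ gives $P(f)=0$.
\end{proof}

\subsection{The repair theorem}\label{app:repair}

\begin{lemma}[Repair from one component]\label{lem:repair}
Let a trace of cost $t$ have an agreement component $G$, and put $r=r(G)$ and $c=c(G)$. There are sets $I\subseteq[m]$ and $J\subseteq[M]$ with $|I|=r$ and $|J|=c$ such that
\[
\Lb(f)=O\bigl(d^2(t+L(f_I)+L(\Delta_Jf))+dr^2\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: free and adjustable coordinates.} Choose $M-c$ input coordinates that are algebraically independent on $G$, and let $J$ index the other inputs. Extend the chosen coordinates, using literals, to a transcendence basis $a$ of the function field $\C(G)$. Call the coordinates in $a$ \emph{free}. Call the remaining $r$ coordinates $z$ \emph{adjustable}. They are the inputs in $J$ and some of the literals.

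Let $K$ be an algebraic closure of $\C(G)$, and hence of $\C(a)$. The coordinate functions of $G$ form a point $(a,z^*)$ with $z^*\in K^r$. The trace runs at this point, and $E(a,z^*)=0$.

The point $z^*$ is an isolated zero of $E(a,\cdot)$. Otherwise an irreducible $K$-curve of zeros would pass through it. If $z'$ is a generic point of that curve, then $(a,z')$ has transcendence degree $\dim G+1$ over $\C$ and specializes to $(a,z^*)$. Its closure in $\Omega$ would be an irreducible set of zeros of $E$ that strictly contains $G$, which is impossible.

Apply Lemma~\ref{lem:perturb} to $E(a,\cdot)$. We obtain $I=\{i_1,\dots,i_r\}$ and a point $\hat y=(a,\hat z)$ at which the trace runs, with
\begin{equation}\label{eq:base}
E_I(\hat y)=(\eps_1,\dots,\eps_r),\qquad \lim E(\hat y)=0,\qquad
B:=\frac{\partial E_I}{\partial z}(\hat y)\ \text{invertible}.
\end{equation}

\emph{Step 2: a series along which all errors tend to zero.} For each free input $i\notin J$, the derivation $\partial_i=\partial/\partial a_i$ of $\C(a)$ extends uniquely to $K$. The extensions commute, because their commutators are derivations that vanish on $\C(a)$. Extend them to $K_0$ coefficientwise. They annihilate $\C$ and every $\eps_j$, preserve $\cO$, and commute with $\lim$.

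With new variables $u=(u_i)_{i\notin J}$, define the Taylor map
\[
\tau:K_0\to K_0[[u]],\qquad \tau(h)=\sum_\alpha\frac{\partial^\alpha h}{\alpha!}\,u^\alpha .
\]
By the Leibniz rule, $\tau$ is a homomorphism of $\C$-algebras. It sends nonzero elements to units. Put $y(u)=\tau(\hat y)$, and let $x(u)$ be its input part. The free inputs of $y(u)$ are $a_i+u_i$. Its free literals are constant in $u$. Its adjustable part is
\[
\hat z+z_1(u)+z_2(u)+\cdots,
\]
with $z_e$ homogeneous of degree $e$.

Since $\tau$ commutes with every operation of the trace and with $f$, we have $E(y(u))=\tau(E(\hat y))$. By \eqref{eq:base},
\begin{enumerate}
\item[(a)] $E_I(y(u))$ is constant in $u$;
\item[(b)] every coefficient of $E(y(u))$ lies in $\cO$ and has limit zero.
\end{enumerate}
Property (a) will let us compute $y(u)$ from the $r$ chosen outputs. Property (b) controls all $m$ outputs.

\emph{Step 3: computing the series.} Take optimal circuits for $f_I$ and $\Delta_Jf$, of total size $s$. We build a division-free circuit over $K_0$, with inputs $u$, that computes the homogeneous parts of degree at most $d$ of every node of these two circuits and of $\kappa$, evaluated at $y(u)$.

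The parts of degree zero are constants in $K_0$. Suppose that all parts of degree less than $e$ have been computed. The degree-$e$ part of a node then costs $O(e)$ operations, given the degree-$e$ parts of its operands. For products and quotients, use
\[
(vw)_e=\sum_{i=0}^ev_iw_{e-i},\qquad
(v/w)_e=w_0^{-1}\Bigl(v_e-\sum_{i<e}(v/w)_i\,w_{e-i}\Bigr).
\]
Here $w_0$ is a nonzero constant, because the trace runs at $\hat y$.

The only input part not yet available is $z_e$. Make one pass through the circuits with $z_e$ replaced by zero, and let $\rho_e$ be the resulting degree-$e$ part of $E_I$. Restoring $z_e$ changes that part by exactly $Bz_e$. By (a),
\[
z_e=-B^{-1}\rho_e .
\]
This costs $O(r^2)$ operations. A second pass, with the correct $z_e$, gives all parts of degree $e$. Over $e=1,\dots,d$ the total cost is $O(d^2(t+s)+dr^2)$.

\emph{Step 4: assembling the answer.} Let $f^\circ=f|_{x_J=0}=f-\Delta_Jf$. It depends only on the free inputs, so
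\[
\kappa(y(u))-(\Delta_Jf)(x(u))=f^\circ(a+u)+E(y(u)).
\]
Step 3 computes the truncation of the left side to degree $d$. Truncation does not change $f^\circ(a+u)$. Substitute $u_i=x_i-a_i$, and add $(\Delta_Jf)(x)$ using its own circuit. The result is $f(x)+\varrho(x)$, where $\varrho$ is the truncation of $E(y(u))$ after the same substitution.

By (b), and because $a_i\in K$, the coefficients of $\varrho$ lie in $\cO$ and have limit zero. The extra operations number $O(s+d(M+m))$, and $M+m\le t$. Lemma~\ref{lem:border} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Lemma~\ref{lem:large} gives a component with $c\le k$ and $r\le\ell+k$. Apply Lemma~\ref{lem:repair}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:direct}]
Evaluating term by term gives
\[
L(f_I)+L(\Delta_Jf)=O\bigl(d(\ell+k)W/\mu\bigr)=O(dW^{1-\eta}).
\]
Also $(\ell+k)^2\le W^{1-2\eta}$. Substitute both bounds into Theorem~\ref{thm:repair}.
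\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
Here $J=\emptyset$, and the set chosen in Step 1 has at most $\ell$ elements. Some instance contains at most $\ell/N$ of them. Carry out Steps 2--4 with derivations and variables $u_i$ for the inputs of that instance only. All other inputs are then constant in $u$, and so are the true outputs of all other instances. Those outputs require no circuit. Retaining the outputs of the chosen instance gives $g+\varrho$ within the stated size.
\end{proof}

\paragraph{Remark (both task terms are needed).} A table shows that $L(f_I)$ cannot be omitted. For $L(\Delta_Jf)$, let $f$ consist of $m=M^3$ general quadratic forms in $M$ variables. A circuit of size $s$ has at most $2s+m$ constants, so a dimension count gives $\Lb(f)=\Omega(mM^2)$ for large $M$. Let $\cK$ contain, for each point of $S^M$, a trace that prints the answer at that point. Take $\ell=0$ and $D=2$. For fixed $\beta$ and large $S$ we have $k=M$, and some trace always passes. All other terms in Theorem~\ref{thm:repair} are $O(m)$.

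\paragraph{Remark (one equation).} Suppose that $P\ne0$ and $P(x,g(x))=0$. Take $f=(0,g)$ and $\kappa=(P(x,\theta),\theta)$. The agreement set is the graph of $g$, and in Lemma~\ref{lem:perturb} we may choose the first output, whose honest cost is zero. This recovers B\"urgisser's result that a polynomial root has border complexity polynomial in its degree and in $L(P)$. Removing the limit in this case is an instance of his factor conjecture \citep{burgisser2004}.

\subsection{Bilinear tasks}

\begin{lemma}[Second derivatives; after Strassen]\label{lem:hessian}
At any point where a trace runs, there are linear forms $\alpha_i,\beta_i$ and vectors $w_i$ such that
\[
\Der^2\kappa(v,v')=\sum_{i=1}^{\tx}\bigl(\alpha_i(v)\beta_i(v')+\alpha_i(v')\beta_i(v)\bigr)w_i .
\]
\end{lemma}

\begin{proof}
Write $\alpha\odot\beta$ for the symmetric form in parentheses. For a product $h=pq$ and a quotient $h=p/q$ we have, respectively,
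\[
\Der^2h=p\,\Der^2q+q\,\Der^2p+\Der p\odot\Der q,\qquad
\Der^2h=q^{-1}\bigl(\Der^2p-h\,\Der^2q-\Der q\odot\Der h\bigr).
\]
Each counted operation thus introduces one new form. The other operations take linear combinations of existing ones.
\end{proof}

\begin{lemma}[Tangent data]\label{lem:tangent}
For every agreement component $G$ there are a point $y_0\in G$, a set $J$ of $c(G)$ inputs, a subspace $Z\subseteq\C^m$ of dimension at most $r(G)$, and a linear map $\lambda:\C^M\to\C^{M+\ell}$ such that, for all $v,v'\in\C^M$,
\[
v-\pi\lambda v\in\C^J,\qquad \Der E(\lambda v)=0,\qquad \Der^2E(\lambda v,\lambda v')\in Z.
\]
The derivatives are taken at $y_0$.
\end{lemma}

\begin{proof}
By (F3), there is a smooth point $y_0$ of $G$ whose tangent space $V$ has $\dim\pi V=M-c(G)$. Choose $J$ with $\pi V\oplus\C^J=\C^M$. Let $\lambda$ be the projection onto $\pi V$ along $\C^J$, followed by a linear lift to $V$. Put $Z=\im\Der E$.

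Let $\gamma$ be a local analytic parametrization of $G$ by $V$, with $\gamma(0)=y_0$ and with $\Der\gamma(0)$ the inclusion. Differentiating $E\circ\gamma=0$ once shows that $\Der E$ vanishes on $V$, so $\dim Z\le r(G)$. Differentiating twice gives
\[
\Der^2E(w,w')=-\Der E\bigl(\Der^2\gamma(w,w')\bigr)\in Z\qquad(w,w'\in V).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Apply Lemma~\ref{lem:tangent} to the component given by Lemma~\ref{lem:large}. Let $H=\Der^2T$, which does not depend on the point, and let $P=\pi\lambda$. For $v=(a,0)$ and $v'=(0,b)$,
\[
T(a,b)=H(v,v')=H(Pv,Pv')+H(v-Pv,v')+H(Pv,v'-Pv').
\]
Modulo $Z$, the first term equals $\Der^2\kappa(\lambda v,\lambda v')$. By Lemma~\ref{lem:hessian}, this has rank at most $2\tx$ as a bilinear map in $(a,b)$.

The second term is $\sum_{j\in J}(v-Pv)_jH(e_j,v')$. Each linear map $H(e_j,\cdot)$ has rank at most $\sigma(T)$, so this term has rank at most $k\sigma(T)$. The same holds for the third term. Hence $R(T/Z)\le2\tx+2k\sigma(T)$, and $\dim Z\le\ell+k$.

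For the converse, choose $Z$ attaining $R_\ell(T)$, with spanning vectors $\zeta_1,\dots,\zeta_\ell$. Lift an optimal decomposition of $T/Z$ to a bilinear map $T'$ into the output space. Then $T-T'$ takes values in $Z$, so the trace $T'(a,b)+\sum_j\theta_j\zeta_j$ passes on every input.
\end{proof}

\subsection{Using symmetry}

For a subspace $V$, write $\Pi_V$ for the orthogonal projection onto it. We use the inequality
\begin{equation}\label{eq:trace}
\dim(V\cap V')\le\tr(\Pi_V\Pi_{V'}).
\end{equation}
To prove it, evaluate the trace in an orthonormal basis of $V$ that extends one of $V\cap V'$.

\begin{lemma}[Symmetric copies cover the missing outputs]\label{lem:cover}
Let $T\ne0$ be isotropic with $m_0$ outputs. For every subspace $Z\subseteq\C^{Nm_0}$,
\[
R(T^{\oplus N}/Z)\ge\Rt(T)\Bigl(N-\frac{\dim Z}{m_0}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $T_N=T^{\oplus N}$, $\Pi=\Pi_{Z^\perp}$, and $R=R(T_N/Z)=R(\Pi T_N)$. Let $\rho=1-\dim Z/(Nm_0)$. We may assume $\rho>0$.

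\emph{Averaging.} Form a random unitary $g$ as follows. Apply an independent uniform group element and an independent sign to each of the $N$ output blocks, and then permute the blocks uniformly. In the average of $g\Pi g^{-1}$, the signs remove the off-diagonal blocks. Schur's lemma makes the diagonal blocks scalar, and the permutation makes the scalars equal. Comparing traces gives
\[
\E\,g\Pi g^{-1}=\rho\,\mathrm{Id}.
\]
The action of $g^{-1}$ on the output of $T_N$ can be moved to the operands. So $g\Pi g^{-1}T_N$ has rank at most $R$.

\emph{Covering a tensor power.} Fix $p\ge1$. For independent copies $g_1,\dots,g_p$, the operator $Q=\bigotimes_ig_i\Pi g_i^{-1}$ is an orthogonal projection. It satisfies
\[
\E Q=\rho^p\,\mathrm{Id},\qquad R(QT_N^{\otimes p})\le R^p.
\]
By \eqref{eq:trace}, for each subspace $V$ there is an outcome with $\dim(V\cap\ker Q)\le(1-\rho^p)\dim V$. Start with the whole output space, of dimension $(Nm_0)^p$, and repeat. We obtain
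\[
s\le\rho^{-p}\bigl(p\ln(Nm_0)+1\bigr)
\]
projections $Q_1,\dots,Q_s$ with trivial common kernel. There are then linear maps $A_j$ with $\sum_jA_jQ_j=\mathrm{Id}$, and so $R(T_N^{\otimes p})\le sR^p$.

\emph{Removing the direct sum.} For a nonzero bilinear map $U$ and an integer $h\ge1$, put $q=\lceil R(U^{\oplus h})/h\rceil$. Tensoring a decomposition of $U^{\oplus h}$ with $U^{\otimes j}$ computes $h$ copies of $U^{\otimes(j+1)}$ from $qh$ copies of $U^{\otimes j}$. By induction, $h$ copies of $U^{\otimes j}$ have rank at most $hq^j$. Since $R(U^{\oplus h})\ge h$, it follows that
\[
\Rt(U)\le q\le2R(U^{\oplus h})/h.
\]
Apply this with $U=T^{\otimes p}$ and $h=N^p$, for which $U^{\oplus h}\cong T_N^{\otimes p}$. We get
\[
\Rt(T)^p\le2\bigl(p\ln(Nm_0)+1\bigr)\Bigl(\frac R{\rho N}\Bigr)^p .
\]
Taking $p$th roots and letting $p\to\infty$ gives $R\ge\rho N\Rt(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
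Apply Theorem~\ref{thm:bilinear} to $T^{\oplus N}$, for which $\sigma(T^{\oplus N})=\sigma(T)$, and use Lemma~\ref{lem:cover}. For matrix multiplication, $m_0=n^2$ and $\Rt(T)=n^\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fft}]
Write $f(x)=Fx$. Apply Lemma~\ref{lem:tangent} to a component with $c(G)=0$. Then $\lambda x=(x,\Theta x)$ for some linear map $\Theta$, and $\Der E\circ\lambda=0$ reads
\[
F=A+U\Theta,\qquad A=\frac{\partial\kappa}{\partial x}(y_0),\quad U=\frac{\partial\kappa}{\partial\theta}(y_0).
\]
Differentiating the trace operation by operation gives linear circuits of size $O(t)$ for $A$ and $U$. Let $Z=\im U$, so that $\dim Z\le\ell$.

Translations and multiplications by characters generate a finite group $\Gamma$ of unitary monomial matrices. It acts irreducibly on $\C^m$, since a matrix that commutes with all characters is diagonal, and a diagonal matrix that commutes with all translations is scalar. Each $g\in\Gamma$ satisfies $gF=Fg'$ for a monomial matrix $g'$. By \eqref{eq:trace} and Schur's lemma,
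\[
\E_{g\in\Gamma}\dim(Z\cap gZ)\le\frac{(\dim Z)^2}m<1 .
\]
Fix $g$ with $Z\cap gZ=0$, and put $A'=gAg'^{-1}$. Then $F-A'=g(F-A)g'^{-1}$ has image in $gZ$. Therefore
\[
(A'-A)x=(F-A)x-(F-A')x\ \in\ Z\oplus gZ,
\]
and the component of this vector in $Z$ is $(F-A)x$.

A vector in $Z\oplus gZ$ is determined by a fixed set of at most $2\ell$ of its coordinates. Hence a fixed matrix of size at most $\ell\times2\ell$ maps those coordinates of $(A'-A)x$ to a vector $h$ with $Uh=(F-A)x$. Output $Ax+Uh=Fx$. The cost is $O(t+m+\ell^2)$, which is $O(t)$ because $\ell^2<m\le t$.
\end{proof}

\subsection{Dictionary: kernel search as an instance}

Table~\ref{tab:dict} relates the model to the kernel search of \citet{gallego2026}, subject to the idealizations of Appendix~\ref{app:limitations}.

\begin{table}[h]
\centering\small
\caption{Features of kernel search and their treatment in the model.}
\label{tab:dict}
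\begin{tabular}{ll}
\toprule
Feature of the search & Treatment here \\
\midrule
inputs of all measured configurations & one input $x^\star$ \\
rich feedback, or a leaked test & allowed in full, since the proposer sees $x^\star$ \\
branch on a configuration & selects the trace \\
slow or incorrect unmeasured arm & absent from the trace and unused by the repair \\
tuned constants and cached intermediates & literals $\theta$, or bits counted in $b$ \\
state carried between instances & allowed, since one trace covers the pool \\
measured running time & operation counts $t$ and $\tx$ \\
transfer of the speedup to new inputs & an upper bound on $\Lb(f)$, $L(f)$, or $\Rt(T)$ \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
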